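# The Price of Prior Selection in Gaussian Process Bandits with Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior of a Gaussian process (GP) bandit is often known only to be one of $K$ candidates. Two Thompson sampling algorithms have been analyzed for this problem: PE-GP-TS, which eliminates priors, and HP-GP-TS, which samples them from a hyperposterior. Their regret bounds charge every candidate its own information gain. We determine how much of this charge is necessary. For kernels of rank $d$ and horizon $T$, we construct instances on which PE-GP-TS has regret $\tilde\Omega(\sqrt{TKd})$ and HP-GP-TS has regret $\tilde\Omega\big(\sqrt{T(d+K\sqrt d)}\big)$. We then prove an upper bound for the unmodified HP-GP-TS that holds for arbitrary kernels and matches the second lower bound up to logarithms. In the worst case, a wrong prior thus costs HP-GP-TS the square root of its information gain, and the known-prior rate survives up to about $\sqrt d$ candidates.

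## 1 Introduction

A GP bandit algorithm uses its prior to decide which arms are worth exploring. When several priors are plausible, it also spends rounds exploring on behalf of the wrong ones. We ask how much regret those rounds cause.

Table 1 summarizes the known answers. Ziomek et al. (2025) eliminate priors that predict poorly, and lose a factor $\sqrt K$ against the known-prior bound. Sandberg and Haghir Chehreghani (2025), henceforth SH, study a Thompson sampling version of that method, PE-GP-TS. They also analyze HP-GP-TS, which was introduced as EGP-TS by Lu et al. (2023) and is an instance of MixTS (Hong et al., 2022). Their bound for HP-GP-TS again adds up $K$ information gains. Yet in their subspace experiment, the regret of the elimination methods grows like $\sqrt K$ while that of HP-GP-TS stays flat.

**Table 1:** Worst-case regret with $K$ priors of rank $d$, omitting logarithms.

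| Work | Algorithm | Bound | Regret |
|---|---|---|---|
| Ziomek et al. (2025) | PE-GP-UCB | Upper | $\sqrt{TKd}$ |
| SH | PE-GP-TS | Upper | $\sqrt{TKd}$ plus an uncontrolled term |
| SH | HP-GP-TS | Upper | $\sqrt{TKd}+K\sqrt T$ |
| **This work** | PE-GP-TS | Lower | $\sqrt{TKd}$ |
| **This work** | HP-GP-TS | Lower and upper | $\sqrt{T(d+K\sqrt d)}$ |

The two algorithms differ because testing a prior is cheaper than learning under it. The marginal likelihood can reject a wrong prior of rank $d$ after an information gain of about $\sqrt d$, long before its confidence intervals are violated. Our contributions are:

- We show that the factor $\sqrt K$ cannot be removed for PE-GP-TS.
- We prove a lower bound of order $\sqrt{TK}\,d^{1/4}$ for HP-GP-TS.
- We prove a matching upper bound. It holds for all kernels and hyperpriors, and it also removes the $K\sqrt T$ term of SH.

## 2 Background and problem statement

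**Problem statement.** We use the setting of SH. The arm set $\mathcal X$ is finite, and $P$ is a set of $K$ priors. Prior $p$ has mean $\mu_{1,p}$ and kernel $k_{1,p}$, with $|\mu_{1,p}|\le\mu_{\max}$ and $|k_{1,p}|\le1$. The true prior $p^*$ is drawn from a known hyperprior $P_1$, and $f\sim\mathcal{GP}(\mu_{1,p^*},k_{1,p^*})$. In round $t$ the agent plays $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$. Let $x^*$ maximize $f$, with ties broken by a fixed rule throughout. The Bayesian regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t\le T}\big(f(x^*)-f(x_t)\big).$$

The notation $\tilde O$ hides constants depending on $\sigma$ and $\mu_{\max}$, and an absolute power of $\log(2TK|\mathcal X|)$.

**Gaussian processes.** Given the history $H_t=(x_i,y_i)_{i<t}$, prior $p$ has posterior mean $\mu_{t,p}$, kernel $k_{t,p}$ and variance $\sigma^2_{t,p}$. Write $k_{1,p}(x,x')=\phi_p(x)^\top\phi_p(x')$ with $\phi_p(x)\in\mathbb R^{|\mathcal X|}$. Then $k_{t,p}(x,x')=\phi_p(x)^\top\Sigma_{t,p}\phi_p(x')$ for a matrix $0\preceq\Sigma_{t,p}\preceq I$. For a multiset $\mathcal G$ of arms, let $V_p(\mathcal G)=\sum_{z\in\mathcal G}\phi_p(z)\phi_p(z)^\top$.

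**Information gain.** The maximum information gain (MIG) of prior $p$ is $\gamma_{n,p}=\max_{|\mathcal G|\le n}\frac12\log\det(I+\sigma^{-2}V_p(\mathcal G))$. It is subadditive in $n$. Every sequence of arms satisfies (Srinivas et al., 2012)
$$\sum_{t\le n}\sigma_{t,p}^2(x_t)\le \frac{2\gamma_{n,p}}{\log(1+\sigma^{-2})}.\tag{1}$$

Let $\hat\gamma_n=\max_p\gamma_{n,p}$. SH use $\bar\gamma_T(P_1)=\sum_p\Gamma_p(TP_1(p))$, where $\Gamma_p$ is a nonnegative concave majorant of $\gamma_{\cdot,p}$. We use instead
$$\tilde\gamma_T=\sum_p\max\{P_1(p),1/K\}\,\gamma_{T,p},\qquad \psi_T=\min\{u\in\mathbb Z_{\ge1}:\hat\gamma_{uKT}\le u^2\}.$$
The first is at most $2\hat\gamma_T$, and equals the average MIG when $P_1$ is uniform. The second is the square root of the MIG at an enlarged horizon.

## 3 Algorithms

Both algorithms are analyzed exactly as stated by SH.

### 3.1 Prior-Elimination with Thompson sampling

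PE-GP-TS draws $\tilde f_{t,p}\sim\mathcal{GP}(\mu_{t,p},k_{t,p})$ for each remaining prior and lets $(x_t,p_t)$ maximize $\tilde f_{t,p}(x)$. With $S=\{i\le t:p_i=p_t\}$, it removes $p_t$, unless it is the last prior, when
$$\Big|\sum_{i\in S}\big(y_i-\mu_{i,p_t}(x_i)\big)\Big|>\sqrt{\xi_t|S|}+\sum_{i\in S}\sqrt{\beta_i}\,\sigma_{i,p_t}(x_i).$$
Here $\beta_t=2\log(2|\mathcal X|K\pi^2t^2/3\delta)$ and $\xi_t=2\sigma^2\log(K\pi^2t^2/3\delta)$.

### 3.2 HyperPrior Thompson sampling

Let $P_t(p)=\mathbb P(p^*=p\mid H_t)$. HP-GP-TS draws $p_t\sim P_t$, then $\tilde f_t\sim\mathcal{GP}(\mu_{t,p_t},k_{t,p_t})$, and plays the maximizer of $\tilde f_t$. Given $H_t$, the pair $(p_t,x_t)$ is an independent copy of $(p^*,x^*)$. Its law $\rho_t(p,x)$ and the marginal $\rho_t(x)$ are therefore martingales in $t$.

## 4 Regret analysis

Both lower bounds use the *block instance* with parameters $K$, $d$ and $\Delta\le1$. Its arms are $(p,i,s)\in[K]\times[d]\times\{\pm1\}$. Under prior $p$,
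$$f(p,i,s)=s\,\theta_i,\qquad\theta\sim\mathcal N(0,\Delta^2I_d),$$
and $f=0$ on all other blocks. The hyperprior is uniform and $\sigma=1$. Each kernel has rank $d$, so $\hat\gamma_n\le\frac d2\log(1+n)$. Below, $c>0$ and $d_0$ are absolute constants. Full proofs are in Appendix B.

### 4.1 Analysis of PE-GP-TS

On the block instance, the confidence intervals of the wrong priors keep containing $f$. Nothing is eliminated, and all $Kd$ coordinates are explored.

**Theorem 4.1.** *Let $d\ge d_0$, $T\ge2Kd\log(Kd)$ and $\delta\le1/4$. There is a block instance on which PE-GP-TS has*
$$\mathrm{BR}(T)\ge c\sqrt{TKd}\,/\log(Kd).$$

### 4.2 Analysis of HP-GP-TS

HP-GP-TS spreads its queries almost evenly within a block. It then needs about $\sqrt d/\Delta^2$ queries to tell whether that block carries the signal.

**Theorem 4.2.** *Let $d\ge d_0$ and $T\ge2Kd\log(Kd)$. There is a block instance on which HP-GP-TS has*
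$$\mathrm{BR}(T)\ge c\sqrt{T\big(d/\log d+K\sqrt d\,\log d\big)}.$$

Showing that no instance is worse takes more work. Lemma 4.3 of SH states that $\mathbb E\sum_{t\le T}\sigma^2_{t,p_t}(x_t)\le2\bar\gamma_T(P_1)/\log(1+\sigma^{-2})$. We bound the same sum as follows.

**Lemma 4.3.** *For all priors and hyperpriors, HP-GP-TS satisfies*
$$\mathbb E\sum_{t\le T}\sigma^2_{t,p_t}(x_t)=\tilde O(\tilde\gamma_T+K\psi_T).$$

Priors that keep non-negligible hyperposterior mass must predict alike on the arms being played. If their posterior kernels differed in many directions, the observation noise would drive their predictions apart.

The obstacle is that the arms depend on the same noise, and could avoid the places where the predictions differ. We use the martingale property of $\rho_t$ to show that, in a typical short interval, this avoidance can affect only a few directions. The posterior kernels are therefore close, and most of the variance of each prior can be charged to $p^*$.

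**Theorem 4.4.** *For all priors and hyperpriors, HP-GP-TS satisfies*
$$\mathrm{BR}(T)=\tilde O\Big(\sqrt{T\min\{\tilde\gamma_T+K\psi_T,\ \bar\gamma_T(P_1)+K\}}\Big).$$

For kernels of rank $d$ we have $\tilde\gamma_T=\tilde O(d)$ and $\psi_T=\tilde O(\sqrt d)$. Theorems 4.2 and 4.4 then match.

**Corollary 4.5.** *Let $d\ge d_0$ and $T\ge2Kd\log(Kd)$. Over instances with $K$ priors of rank at most $d$, at most $T$ arms and $\sigma=\mu_{\max}=1$, the worst-case Bayesian regret of HP-GP-TS is*
$$\tilde\Theta\Big(\sqrt{T(d+K\sqrt d)}\Big).$$

### 4.3 Comparison to previous bounds

For rank $d$, the worst case of the leading term $\sqrt{T\bar\gamma_T(P_1)}$ of SH is $\sqrt{TKd}$. By Corollary 4.5, this can be improved by the factor $\min\{\sqrt K,d^{1/4}\}$ and no more, up to logarithms. By Theorem 4.1, PE-GP-TS is worse than HP-GP-TS by at least this factor in the worst case.

Theorem 4.4 also helps at full rank. Suppose $\hat\gamma_n=\tilde O(n^a)$ with $a<1$, as for Matérn kernels (Vakili et al., 2021). Then $\psi_T=\tilde O((KT)^{a/(2-a)})$. HP-GP-TS therefore keeps the known-prior MIG bound $\tilde O(T^{(1+a)/2})$ for all $K\le T^{a(1-a)/2}$. We do not claim that this threshold is sharp.

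## 5 Conclusion

We have determined, up to logarithms, the worst-case regret of HP-GP-TS in terms of the number of priors and their rank, and separated it from PE-GP-TS. The lower bounds concern these two algorithms, and the power of the logarithm in the upper bound is not optimized. For polynomially growing MIG, it remains open whether $\psi_T$ can be replaced by $1+\sqrt{\hat\gamma_T}$.

## A Extended discussion of related work

Hong et al. (2022) state a bound for MixTS in terms of the dimension of a feature space common to all priors, and leave lower bounds open. On the block instance that dimension is $Kd$. Gaps in their proof and in that of Lu et al. (2023) are described by SH and by Sandberg and Haghir Chehreghani (2026). Afshar et al. (2026) study Bayesian selection among base algorithms, with a bound linear in their number.

For a known prior, Scarlett (2018) proves a $\sqrt T$ lower bound in one dimension. Takeno and Iwazaki (2026) prove a lower bound on the regret tail of GP-TS, and upper bounds for smooth kernels that improve on the MIG rate. Neither concerns the number of priors.

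The $\sqrt d$ threshold for detecting a Gaussian signal under a fixed design is classical (Ingster and Suslina, 2003). Fixed-design conclusions can fail under adaptive sampling (Lattimore, 2023), which is why Lemma 4.3 needs a separate argument.

Our proofs borrow several standard tools:

- the regret decomposition of Russo and Van Roy (2014);
- the Hellinger affinity argument for likelihoods (e.g. Zhang, 2006);
- leverage score sampling (Spielman and Srivastava, 2011);
- Maurey's sampling argument (Pisier, 1981);
- weighted union bounds over subspaces (Birgé and Massart, 2001);
- the moment bound of Khas'minskii (1959).

## B Proofs

### B.1 PE-GP-TS

Consider $d'$ independent coordinates $\theta_i$, each either zero or $\mathcal N(0,\Delta^2)$. The $l$-th query of coordinate $i$ returns the entry $\theta_i+\epsilon_{i,l}$ of a table drawn in advance, with standard normal noise. In the block instance, this entry is the reward multiplied by the sign of the arm.

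The *coordinate sampler* treats every coordinate as $\mathcal N(0,\Delta^2)$, draws $\tilde\theta$ from the resulting posterior, and queries the maximizer of $|\tilde\theta_i|$. After $n_i$ queries with sum $S_i$, its posterior for $\theta_i/\Delta$ is $\mathcal N(m_i,1/(1+a_i))$, where $a_i=n_i\Delta^2$ and $m_i=\Delta S_i/(1+a_i)$. Call a state *balanced* if, for all $i$,
$$a_i\le\frac1{20\log d'},\qquad|m_i|\le\frac1{20\sqrt{\log d'}}.$$

**Lemma B.1.** *Let $d'\ge5$, $n\ge2d'\log d'$ and $n\Delta^2\le c_0d'/\log^2d'$, where $c_0=10^{-5}$. With probability at least $1-5/d'$, all states during the first $n$ steps are balanced and no coordinate is queried more than $k=\lceil10n/d'\rceil$ times.*

*Proof.* Let $z_0=2\sqrt{\log d'}$. In a balanced state and for $|z|\le z_0$, the log-ratio of the $i$-th posterior density to the standard normal density has absolute value at most
$$a_i/2+a_i(z-m_i)^2/2+|zm_i|+m_i^2/2<\log2.$$
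The posterior mass outside $[-z_0,z_0]$ is at most $2(d')^{-1.9}\le1/d'$. Let $G(z)=\mathbb P(z<|\mathcal N(0,1)|\le z_0)$. Then coordinate $i$ is queried with probability at most
$$\frac1{d'}+\int_0^{z_0}2|G'(z)|\big(1-G(z)/2\big)^{d'-1}dz\le\frac5{d'}.$$

The number of queries of $i$ made from balanced states is thus dominated by $\mathrm{Bin}(n,5/d')$. It exceeds $k$ with probability at most $e^{-5n/(3d')}\le(d')^{-2}$. Each of the inequalities
$$|\theta_i|\le\Delta z_0,\qquad\max_{l\le k}|\epsilon_{i,1}+\dots+\epsilon_{i,l}|\le\sqrt k\,z_0$$
fails with probability at most $2(d')^{-2}$.

Suppose that none of these failures occurs for any $i$. A first unbalanced state would have $a_i\le k\Delta^2\le11c_0/\log^2d'$ and $|m_i|\le z_0(k\Delta^2+\sqrt{k\Delta^2})$ for all $i$. These bounds make it balanced, a contradiction. ∎

Take $d_0$ large enough that $f(x^*)=\max_i|\theta_i|\ge\Delta\sqrt{\log d}$ with probability at least $3/4$. Let $G_t=\{\max_x|\mu_{t,p^*}(x)|\le\Delta/20\}$. Instantaneous regret is nonnegative, so if $\mathbb P(G_t)\ge1/2$ for all $t\le T$, then
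$$\mathrm{BR}(T)\ge\sum_{t\le T}\mathbb E\big[\mathbf 1_{G_t}(f(x^*)-\mu_{t,p^*}(x_t))\big]\ge T\Delta\sqrt{\log d}/5.\tag{2}$$

**Proof of Theorem 4.1.** Put $d'=Kd$ and $\Delta^2=c_0d'/(T\log^2d')$. With elimination switched off, PE-GP-TS is the coordinate sampler on all $d'$ coordinates.

Gaussian tail bounds and a union bound show that, with probability at least $1-\delta$, this run satisfies
$$\Big|\sum_{i\in S}\epsilon_i\Big|\le\sqrt{\xi_t|S|},\qquad|f-\mu_{t,p^*}|\le\sqrt{\beta_t}\,\sigma_{t,p^*}$$
in every round. If $p_t\ne p^*$, then $f(x_t)=0$, and a balanced state has $|\mu_{t,p_t}(x_t)|\le\sigma_{t,p_t}(x_t)$.

By Lemma B.1, with probability at least $1-\delta-5/d'\ge1/2$, all states are balanced and the elimination test never fires. The actual run then coincides with this one, and (2) gives the claim. ∎

### B.2 HP-GP-TS: lower bound

**Proof of Theorem 4.2.** When $p_t=p$, the arm $x_t$ almost surely lies in block $p$. The posterior of prior $p$ depends only on data from that block. Each block therefore runs its own coordinate sampler with $d'=d$, on its own table and random seeds. The hyperposterior only decides which sampler advances.

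First take $\Delta^2=c_0d/(T\log^2d)$. Lemma B.1 with $n=T$, applied to block $p^*$, and (2) give $\mathrm{BR}(T)\ge c\sqrt{Td/\log d}$. This suffices if $K<18$.

For $K\ge18$, take instead $n=\lceil8T/K\rceil\le T/2$ and $\Delta^2=\sqrt d/(100n)$. Lemma B.1 applies for large $d_0$. Let $\mathbb P_p$ be the law given $p^*=p$, and let $\mathbb P_0$ be the law when the same algorithm faces $f=0$. Let $N_p$ count the rounds with $p_t=p$.

Consider the event that $N_p>n$, or that the sampler of block $p$, run for $n$ steps, queries some coordinate more than $k$ times. It depends on the table of block $p$ only through the first $k$ entries of each coordinate. The other tables and the seeds have the same law under $\mathbb P_0$ and $\mathbb P_p$. For these $kd$ entries, the KL divergence is
$$d\cdot\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(0,1+k\Delta^2)\big)\le d(k\Delta^2)^2/4.$$
Since $\sqrt d\,k\Delta^2\le0.11$, Pinsker's inequality and Lemma B.1 give
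$$\mathbb P_p(N_p>n)\le\mathbb P_0(N_p>n)+5/d+0.11.$$

Now $\sum_p\mathbb P_0(N_p>n)\le T/n\le K/8$, so averaging over $p$ yields $\mathbb P(N_{p^*}>n)\le1/4$. Every round outside block $p^*$ has regret $\max_i|\theta_i|$. Hence
$$\mathrm{BR}(T)\ge T\Delta\sqrt{\log d}/4\ge c\sqrt{TK\sqrt d\log d}.$$
The better of the two choices of $\Delta$ proves the theorem. ∎

### B.3 HP-GP-TS: upper bound

Divide the rewards by $\sigma$, so that the noise has variance one and prior variances are at most $\sigma^{-2}$. Let $N=2TK|\mathcal X|$ and $L=\log N$. Write $a\lesssim b$ for $a=\tilde O(b)$, and $\mathbb E_s$ for expectation given $H_s$. The algorithm does not use the horizon, so we may run it for $2T$ rounds.

Let $\mathcal A_t=\{p:P_r(p)\ge N^{-10}\text{ for all }r\le t\}$, and define
$$D_{r,p}=(\mu_{r,p}-\mu_{r,p^*})^2+(\sigma^2_{r,p}-\sigma^2_{r,p^*})^2.$$

**Lemma B.2.** *There is an event $\mathcal E$ of probability $1-O(N^{-9})$ on which, for all $r\le t\le2T$, $x\in\mathcal X$ and $p\in\mathcal A_t$:*

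*(a) $p^*\in\mathcal A_t$ and $|f(x)-\mu_{r,p^*}(x)|\lesssim\sigma_{r,p^*}(x)$;*

*(b) $|\mu_{t,p}(x)-\mu_{r,p}(x)|\lesssim\sigma_{r,p}(x)$;*

*(c) $\sum_{i\le t}\big[D_{i,p}(x_i)+\sum_z\rho_i(z)D_{i,p}(z)\big]\lesssim1$.*

*Proof.* Stopping when $P_t(p)$ first falls below $N^{-10}$ gives $\mathbb P(p^*=p,\ p\notin\mathcal A_{2T})\le N^{-10}$. Gaussian tails give the rest of (a).

For (b), every $H_t$-measurable event $F$ satisfies
$$\mathbb P(F,\ p\in\mathcal A_t)\le N^{10}\,\mathbb E[P_t(p)\mathbf 1_F]\le N^{10}\,\mathbb P(F\mid p^*=p).$$
Given $p^*=p$ and $H_r$, the difference in (b) is a conditional expectation of $f(x)-\mu_{r,p}(x)$. By Jensen's inequality it is sub-Gaussian, and its absolute value exceeds $\sqrt{50L}\,\sigma_{r,p}(x)$ with probability at most $2N^{-25}$. A union bound proves (b).

For (c), condition on $p^*$, and let $\mathcal L_t$ be the likelihood ratio of $p$ to $p^*$ on $H_t$. Put $\bar D_i=\min\{D_{i,p},1\}$. Two normal laws have Hellinger affinity
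$$\Big(\frac{2s_1s_2}{s_1^2+s_2^2}\Big)^{1/2}\exp\Big(-\frac{(\mu_1-\mu_2)^2}{4(s_1^2+s_2^2)}\Big).$$
The predictive variances lie in $[1,1+\sigma^{-2}]$. So the affinity in round $i$ is at most $e^{-2c_1\bar D_i(x_i)}$ for some constant $c_1\in(0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\sqrt{\mathcal L_t}\,\exp\Big(\frac{c_1}2\sum_{i<t}\Big[\bar D_i(x_i)+\sum_z\rho_i(z)\bar D_i(z)\Big]\Big)$$
is a supermartingale. By Ville's inequality, it stays below $N^{10}$ except with probability $N^{-10}$.

If $p,p^*\in\mathcal A_t$, Bayes' rule gives $\mathcal L_t\ge N^{-20}$, so the sum in the exponent is $O(L)$. Finally, (b) with $r=1$ gives $D_{i,p}\lesssim1$ for $i\le t$. This removes the truncation and covers the term $i=t$. ∎

**The discrepancy between two priors.** Let $u=\psi_T$. Through Lemma B.4 we assume $uK\le T$. Let $\lambda$ range over the grid $\lambda_0,2\lambda_0,4\lambda_0,\dots,\Lambda$. Here $\lambda_0=1/\min\{u,K\}$, and $\Lambda$ is the first grid point above $4(1+\sigma^{-2})L$. For each $\lambda$, put $n=\lceil T/(\lambda u)\rceil$ and $m=T/n$. Then
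$$n\le T\lesssim nu^2,\qquad m\le\lambda u,\qquad\lambda nu^2\lesssim Tu,\qquad\hat\gamma_{nu^2}\le\hat\gamma_{2uKT}\le2u^2.\tag{3}$$

Fix $s\le T$, the history $H_s$ and two priors $p,q$. Write $\rho(x)=\rho_s(x)$ and $R=\operatorname{diag}(\sqrt{T\rho(x)})$. Viewing kernels as matrices, set
$$A=Rk_{s,p}R,\quad B=Rk_{s,q}R,\quad a_x=Rk_{s,p}(\cdot,x),\quad b_x=Rk_{s,q}(\cdot,x),\quad c_x=a_x-b_x.$$

Let $j=\lceil3L\rceil$, and draw a *pool* $\mathcal S$ of $2jn$ independent arms from $\rho$. Define
$$W_0=\lambda^2I+B^2+m\sum_{z\in\mathcal S}b_zb_z^\top,\qquad W_1=\frac\lambda uA+m\sum_{z\in\mathcal S}c_zc_z^\top,\qquad W=W_0+W_1.$$
Let $Y=\sqrt m\,W^{-1/2}$, $\ell(x)=\|Yc_x\|^2$ and $\mathcal X_0=\{x:\sigma^2_{s,q}(x)\le1/u\}$. The discrepancy at scale $\lambda$ is
$$\kappa_\lambda=\operatorname{tr}(W^{-1}W_1)+n\sum_{x\in\mathcal X_0}\rho(x)\min\{1,\ell(x)\}.$$
Informally, it counts the directions in which the two posterior kernels differ at that scale. Let $\bar\kappa_{s,\lambda}(p,q)$ be its mean over the pool, which is a function of $H_s$.

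**Lemma B.3.** *For every $p$ and $\lambda$,*
$$\mathbb E\max_q\sum_{s\le T}\mathbf 1\{p,q\in\mathcal A_s\}\,\bar\kappa_{s,\lambda}(p,q)\lesssim nu^2.$$

*Proof.* Fix $q$ and $s$, and let $t=s+n$. Sums over $r$ run from $s$ to $t-1$, and $o$ ranges over $\{p,q\}$.

**Step 1: Reduction to the pool.** Let $\mathcal F_i=\mathcal E\cap\{p,q\in\mathcal A_i\}$, and define
$$\zeta_i=\sigma^2_{i,p^*}(x_i)+\sum_o\sigma^2_{i,o}(x_i)+u^2\mathbf 1_{\mathcal F_i}\sum_o\Big[D_{i,o}(x_i)+\sum_x\rho_i(x)D_{i,o}(x)\Big],$$
$$Z_s=n\zeta_s+n\zeta_t+\sum_r\zeta_r+u^2\mathbf 1_{\mathcal F_s\setminus\mathcal F_t}.$$
By (1) and Lemma B.2(c), $\sum_{i\le2T}\zeta_i\lesssim u^2$. The events $\mathcal F_i$ decrease, so on every trajectory
$$\sum_{s\le T}Z_s\lesssim nu^2.\tag{4}$$

Write $\ell(\mathcal S)=\sum_{z\in\mathcal S}\ell(z)$. Then
$$\operatorname{tr}(W^{-1}W_1)\le\ell(\mathcal S)+\frac{\operatorname{tr}A}{\lambda u}\le\ell(\mathcal S)+\mathbb E_sZ_s.$$
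For a pool point $z\in\mathcal X_0$, let $W^-$ be $W$ without the two terms of $z$. Cauchy–Schwarz gives $mb_zb_z^\top\preceq m\sigma^2_{s,q}(z)B\preceq\lambda B\preceq W^-$. Thus $W\preceq2W^-+mc_zc_z^\top$, and the Sherman–Morrison formula gives
$$\ell(z)\ge\tfrac13\min\{1,\,m\,c_z^\top(W^-)^{-1}c_z\}.$$
Here $z$ is independent of $W^-$, and adding a fresh pool point to $W^-$ only decreases the right side. Taking expectations yields
$$\bar\kappa_{s,\lambda}(p,q)\le\mathbb E_sZ_s+4\,\mathbb E_s\ell(\mathcal S).\tag{5}$$

For a multiset $\mathcal G$, let $\chi_o(x;\mathcal G)=\phi_o(x)^\top(u^{-2}I+V_o(\mathcal G))^{-1}\phi_o(x)$, and let $\chi=\chi_p+\chi_q$. We can write $a_x=F\phi_p(x)$ for a matrix $F$ with $FF^\top\preceq A$, because $\Sigma_{s,p}^2\preceq\Sigma_{s,p}$. Since $a_za_z^\top\preceq2b_zb_z^\top+2c_zc_z^\top$ and $m\le\lambda u$,
$$W\succeq\tfrac m2F\big(u^{-2}I+V_p(\mathcal S)\big)F^\top.$$
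It follows that $\|Ya_x\|^2\le2\chi_p(x;\mathcal S)$. The same argument applies to $b_x$, using $\lambda^2I+B^2\succeq\lambda B/u$. Therefore
$$\|Ya_x\|^2,\ \|Yb_x\|^2,\ \ell(x)\le4\chi(x;\mathcal S).\tag{6}$$
Summing over the pool and using (3),
$$\ell(\mathcal S)\le4\sum_o\log\det(I+u^2V_o(\mathcal S))\lesssim u^2.\tag{7}$$

**Step 2: Stability of the sampling law.** For $s\le i\le t$, measure large changes by
$$\iota_i(x)=(\rho_i(x)-2\rho(x))_++\rho(x)\mathbf 1\{\rho_i(x)<\rho(x)/2\}.$$
Let $\phi=(\phi_p,\phi_q)$ be the concatenated features. For weights $\nu\ge0$, let $G(\nu)=u^{-2}I+n\sum_x\nu(x)\phi(x)\phi(x)^\top$. Let $\mathcal P_\nu$ contain each arm $x$ an independent Poisson$(n\nu(x))$ number of times. Define
$$\Psi(\nu)=\log\det(u^2G(\nu))+\sum_o\mathbb E\log\det\big(I+u^2V_o(\mathcal P_\nu)\big).$$
If $\nu$ has mass at most one, then $0\le\Psi(\nu)\lesssim u^2$. This follows from Fischer's inequality, Lemma B.5, subadditivity and (3). The partial derivatives are
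$$\partial_x\Psi(\nu)=n\,\phi(x)^\top G(\nu)^{-1}\phi(x)+n\sum_o\mathbb E\log\big(1+\chi_o(x;\mathcal P_\nu)\big).$$
They are nonnegative, nonincreasing in $\nu$, and $O(nu^2)=O(T^3)$.

The function $\Psi$ is concave. This is standard for its first term. Each Poisson term has Hessian $n^2\,\mathbb E\log(1-\varrho(x,x')^2)$, where
$$\varrho(x,x')=\frac{\phi_o(x)^\top(u^{-2}I+V_o(\mathcal P_\nu))^{-1}\phi_o(x')}{\sqrt{(1+\chi_o(x;\mathcal P_\nu))(1+\chi_o(x';\mathcal P_\nu))}}.$$
The matrix $\varrho$ is positive semidefinite. Expanding the logarithm and applying the Schur product theorem shows that the Hessian is negative semidefinite.

Define $h$ on $[0,1]$ by $h(0)=0$ and $h'(a)=\log\big(2/(a+N^{-3})\big)/\log(2N^3)$. Then $0\le h(a)\le a$, and Taylor's theorem gives
$$h(a)+h'(a)(b-a)-h(b)\ge\frac{(b-a)^2}{2(\max\{a,b\}+N^{-3})\log(2N^3)}.$$
Take $a=\rho(x)$ and $b=\rho_i(x)$. If $\iota_i(x)>0$, then $\iota_i(x)\le\max\{a,b\}\le2|b-a|$. Since $\mathbb E_s\rho_i=\rho$, we obtain
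$$\mathbb E_s\iota_i(x)\le8\log(2N^3)\big[h(\rho(x))-\mathbb E_sh(\rho_i(x))\big]+N^{-3}.$$

Let $U_i=\Psi(h\circ\rho_i)$. Concavity of $\Psi$ and $h\circ\rho\le\rho$ give
$$U_s-\mathbb E_sU_i\ge\sum_x\partial_x\Psi(\rho)\big[h(\rho(x))-\mathbb E_sh(\rho_i(x))\big]\ge0.$$
So $U$ is a supermartingale, and for $s\le i\le t$,
$$\sum_x\partial_x\Psi(\rho)\,\mathbb E_s\iota_i(x)\lesssim\Omega_s:=1+U_s-\mathbb E_sU_t.\tag{8}$$

**Step 3: Coupling the arms to the pool.** Split $\mathcal S$ into a reserve $\mathcal G$ of $jn$ points and candidates $z_{r,1},\dots,z_{r,j}$ for each round $r$. Generate $x_r$ by up to $j$ tries with fresh coins. Try $l$ has three exclusive outcomes:

- accept $z_{r,l}$, with probability $\frac13\min\{\rho_r(z_{r,l})/\rho(z_{r,l}),2\}$;
- output an arm $x$ directly, with probability $\frac13(\rho_r(x)-2\rho(x))_+$;
- continue.

If all tries continue, draw $x_r$ from $\rho_r$. Averaged over its candidate, each try outputs $x$ with probability $\rho_r(x)/3$. The trajectory therefore has the law of HP-GP-TS, and it is independent of $\mathcal G$ given $H_s$.

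Let In be the set of rounds that accept a candidate, and let Out be the rest. Put $\bar\chi(x)=\min\{1,\chi(x;\mathcal G)\}$. Since $|\mathcal P_\rho|\le jn$ with probability at least $1/2$, we have $n\,\mathbb E_s\bar\chi(x)\lesssim\partial_x\Psi(\rho)$. Given the past, round $r$ lies in Out and plays $x$ with probability at most $\iota_r(x)+\rho_r(x)/N$. By (8),
$$\mathbb E_s\sum_{r\in\mathrm{Out}}\bar\chi(x_r)\lesssim\Omega_s.\tag{9}$$

Define
$$M=\sum_{r\in\mathrm{In}}Yc_{x_r}\epsilon_r,\qquad C=\sum_{r\in\mathrm{In}}Yc_{x_r}c_{x_r}^\top Y.$$
Each pool point is used at most once, so $C\preceq I$. Pool points also satisfy $\ell(z)\le1$, and hence $\ell(z)\le4\bar\chi(z)$ by (6).

The first candidate is accepted with probability at least $1/6$ unless $\rho_r(z_{r,1})<\rho(z_{r,1})/2$. Moreover, $z_{r,1}$, $H_r$ and $\mathcal G$ are independent given $H_s$. Exchangeability of the pool then gives
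$$6\,\mathbb E_s\operatorname{tr}C\ge\frac{\mathbb E_s\ell(\mathcal S)}{2j}-4\sum_r\sum_x\mathbb E_s\bar\chi(x)\,\mathbb E_s\iota_r(x).$$
By (8),
$$\mathbb E_s\ell(\mathcal S)\lesssim\mathbb E_s\operatorname{tr}C+\Omega_s.\tag{10}$$

**Step 4: If both priors survive, $M$ is nearly sparse.** Let $e^o_r=f(x_r)-\mu_{t,o}(x_r)$. The GP update satisfies
$$\mu_{t,o}-\mu_{s,o}=\sum_rk_{s,o}(\cdot,x_r)(\epsilon_r+e^o_r)=\phi_o(\cdot)^\top\Sigma_{s,o}^{1/2}\theta_o,$$
where $\theta_o=\Sigma_{s,o}^{1/2}\sum_r\phi_o(x_r)(\epsilon_r+e_r^o)$.

Insert $\mu_{r,p^*}(x_r)$ and $\mu_{r,o}(x_r)$ into $e_r^o$. Lemma B.2(a,b) then gives $\sum_r(e^o_r)^2\lesssim Z_s$ on $\mathcal F_t$. Taking the inner product of $\theta_o$ with its definition and using $2ab\le a^2+b^2$ gives
$$\|\theta_o\|^2\le\Big\|\Sigma_{s,o}^{1/2}\sum_r\phi_o(x_r)\epsilon_r\Big\|^2+\sum_r(\mu_{t,o}-\mu_{s,o})^2(x_r)+\sum_r(e_r^o)^2.$$
The first term has the same mean as $\sum_r\sigma_{s,o}^2(x_r)$. On $\mathcal F_t$, the second is $\lesssim$ that sum. Since $\mathbb E_s\rho_r=\rho$, the sum has mean at most $\mathbb E_sZ_s$. With $\vartheta=(\Sigma_{s,p}^{1/2}\theta_p,-\Sigma_{s,q}^{1/2}\theta_q)$, we conclude that
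$$\mathbb E_s\Big[\mathbf 1_{\mathcal F_t}\Big(\|\vartheta\|^2+\sum_{o,r}(e_r^o)^2\Big)\Big]\lesssim\mathbb E_sZ_s.\tag{11}$$

Let $\Phi$ have rows $\phi(x)^\top$. Then $\Phi\vartheta=(\mu_{t,p}-\mu_{t,q})-(\mu_{s,p}-\mu_{s,q})$, and
$$M=YR\Phi\vartheta-\sum_{r\in\mathrm{Out}}Yc_{x_r}\epsilon_r-\sum_rYa_{x_r}e_r^p+\sum_rYb_{x_r}e_r^q.\tag{12}$$

Next we sparsify $G=G(\rho)$. Independently of everything else, let $\omega_x=1/\pi_x$ with probability
$$\pi_x=\min\{1,\,16Ln\rho(x)\phi(x)^\top G^{-1}\phi(x)\},$$
and let $\omega_x=0$ otherwise. Put $G'=G(\omega\rho)$. Apply Lemma B.6 to $G^{-1/2}G'G^{-1/2}$, splitting its deterministic terms into small pieces. It gives $G'\succeq G/2$ with probability at least $1/2$. We draw $\omega$ conditioned on this event, which at most doubles nonnegative expectations.

Use the dictionary consisting of $Ya_x$, $Yb_x$, $Yc_x$ and $YR\Phi G'^{-1}\phi(x)$, for $x\in\mathcal X$. It is fixed once $H_s$, $\mathcal S$ and $\omega$ are given. Define
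$$\operatorname{cost}(v)=\min_F\big\{\operatorname{dist}^2(v,\operatorname{span}F)+|F|\big\},\tag{13}$$
where $F$ ranges over subsets of the dictionary. The cost of a sum of $k$ vectors is at most $k$ times the sum of their costs. We may therefore treat the terms of (12) separately.

*The noise in Out.* Put the vectors $Yc_{x_r}$ of norm greater than one into $F$. The remaining terms are martingale differences. The mean cost is thus at most $\mathbb E_s\sum_{\mathrm{Out}}\min\{1,\ell(x_r)\}\lesssim\Omega_s$, by (6) and (9).

*The two error sums.* Since $\sum_{\mathrm{In}}Ya_{x_r}a_{x_r}^\top Y\preceq2I$, the In part of the first sum has squared norm at most $2\sum_r(e_r^p)^2$. By Lemma B.7(a) and (6), its Out part costs at most
$$2\sum_{\mathrm{Out}}\min\{1,|e_r^p|\,\|Ya_{x_r}\|\}\le\sum_r(e_r^p)^2+8\sum_{\mathrm{Out}}\bar\chi(x_r).$$
The second sum is handled in the same way.

*The first term.* Call $x$ *lost* if $\rho_t(x)<\rho(x)/2$. Let $G''$ be $G'$ without the terms of lost arms, and let $v=G'^{-1}G''\vartheta$. Then $\vartheta-v$ is spanned by the vectors $G'^{-1}\phi(x)$ with $x$ lost and $\omega_x>0$. By (8), their mean number is $\lesssim\Omega_s$.

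Since $\|Y\|^2\le m/\lambda^2$, $m\le\lambda u$ and $G''\preceq G'$,
$$\|YR\Phi v\|^2\le u^2v^\top Gv\le2u^2\vartheta^\top G''\vartheta=2\|\vartheta\|^2+2nu^2\sum_{x\text{ not lost}}\omega_x\rho(x)(\Phi\vartheta)_x^2.$$
Average over $\omega$, and use $\rho\le2\rho_t$ on the arms in the sum. On $\mathcal F_t$, the last term is then $\lesssim n\zeta_s+n\zeta_t\le Z_s$.

Together with (9) and (11), these bounds give $\mathbb E_s[\mathbf 1_{\mathcal F_t}\operatorname{cost}(M)]\lesssim w_s$, where $w_s=\Omega_s+\mathbb E_sZ_s$. Lemma B.7(b), applied given $H_s$, $\mathcal S$ and $\omega$, yields
$$\mathbb E_s[\mathbf 1_{\mathcal F_t}\operatorname{tr}C]\lesssim w_s.$$

**Step 5: Summation.** Off $\mathcal F_t$, use $\operatorname{tr}C\le\ell(\mathcal S)\lesssim u^2$ from (7). Then (5) and (10) give
$$\mathbf 1\{p,q\in\mathcal A_s\}\,\bar\kappa_{s,\lambda}(p,q)\lesssim w_s+u^2\,\mathbb P(\mathcal E^c\mid H_s).$$
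The last term does not depend on $q$, and its sum over $s$ has mean $O(1)$.

By (3), (4) and telescoping of $U$, there is a deterministic $b\lesssim nu^2$ such that $\mathbb E_i\sum_{s=i}^Tw_s\le b$ for every $i$. Conditioning successively in
$$\Big(\sum_sw_s\Big)^k\le k!\sum_{s_1\le\dots\le s_k}w_{s_1}\cdots w_{s_k}$$
bounds the $k$-th moment by $k!\,b^k$. Hence $\mathbb E\exp(\sum_sw_s/2b)\le2$ for each $q$. It follows that $\mathbb E\max_q\sum_sw_s\le2b\log(2K)$. ∎

The next lemma turns small discrepancy into a comparison of variances. Let $J_0=\operatorname{diag}\big(\sqrt{\rho_s(p,x)/\rho(x)}\big)$, with $0/0=0$. Then $\operatorname{tr}(J_0AJ_0)=T\sum_x\rho_s(p,x)\sigma^2_{s,p}(x)$.

**Lemma B.4.** *For every $H_s$, $p$ and $q$, we have $\operatorname{tr}(J_0AJ_0)\le\frac2\Lambda\|AJ_0\|_F^2+\tilde O(\Xi)$, where*
$$\Xi=\operatorname{tr}(J_0BJ_0)+\sum_\lambda\lambda\bar\kappa_{s,\lambda}(p,q)+uT\sum_x\rho(x)\big(\sigma^2_{s,p}(x)-\sigma^2_{s,q}(x)\big)^2+(\lambda_0+P_s(p))\gamma_{T,p}.$$

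*Proof.* Draw a pool for each $\lambda$.

**Removing exceptional arms.** Obtain $J$ from $J_0$ by zeroing the arms outside $\mathcal X_0$ and the arms with $\ell(x)>1$ at some scale. Every arm satisfies
$$\sigma^2_{s,p}\le\sigma^2_{s,q}+u(\sigma^2_{s,p}-\sigma^2_{s,q})^2+1/u.$$
Outside $\mathcal X_0$, we have $1/u\le\sigma^2_{s,q}$. The removed arms inside $\mathcal X_0$ have $T\rho$-mass at most $\sum_\lambda\lambda u\kappa_\lambda$. With $S=JAJ$, the difference $\operatorname{tr}(J_0AJ_0)-\operatorname{tr}S$ therefore has mean at most $2\Xi$.

**Splitting $A-B$.** Column $x$ of $(A-B)J$ is $\sqrt{T\rho(x)}J_{xx}c_x$, so $\|W^{-1/2}(A-B)J\|_F^2\le\kappa_\lambda$. Also, $W_0^{-1/2}W_1W_0^{-1/2}$ has at most $2\operatorname{tr}(W^{-1}W_1)\le2\kappa_\lambda$ eigenvalues above one. Projecting onto their eigenspace and its complement gives
$$W_0^{-1/2}(A-B)J=F_\lambda+E_\lambda,\qquad\operatorname{rank}F_\lambda\le2\kappa_\lambda,\qquad\|E_\lambda\|_F^2\le2\kappa_\lambda.\tag{14}$$

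**Small and large eigenvalues of $S$.** By Lemma B.5 and subadditivity, the eigenvalues up to $\lambda_0$ sum to at most
$$2\lambda_0\log\det(I+S/\lambda_0)\lesssim(\lambda_0+P_s(p))\gamma_{T,p}.$$
The eigenvalues above $2\Lambda$ sum to at most $\|AJ_0\|_F^2/\Lambda$.

**The remaining eigenvalues.** For a grid point $\tau$, take the spectral subspace of $S$ for $(\tau,2\tau]$. Let $Q_\tau$ project onto its intersection with $\bigcap_{\lambda\ge\tau}\ker F_\lambda$. These projections are mutually orthogonal. Passing to the intersections loses trace at most
$$\sum_\tau2\tau\sum_{\lambda\ge\tau}2\kappa_\lambda\le8\sum_\lambda\lambda\kappa_\lambda.$$
It remains to bound
$$X:=\sum_\tau\operatorname{tr}(Q_\tau S)\le\operatorname{tr}(JBJ)+\sum_\tau\operatorname{tr}\big(Q_\tau J(A-B)JQ_\tau\big).$$

In the $\tau$-th term, insert $I=\Pi_\infty+\sum_{\lambda\ge\tau}\Pi_{\tau,\lambda}$ before $A-B$. These are spectral projections of $B$: $\Pi_\infty$ for $(\Lambda,\infty)$, $\Pi_{\tau,\tau}$ for $[0,\tau]$, and $\Pi_{\tau,\lambda}$ for $(\lambda/2,\lambda]$ when $\lambda>\tau$.

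Since $\Pi_\infty B\succeq0$, the terms with $\Pi_\infty$ total at most
$$\frac\Lambda2\|\Pi_\infty J\|_F^2+\frac{\|AJ\|_F^2}{2\Lambda}\le\frac12\operatorname{tr}(JBJ)+\frac{\|AJ_0\|_F^2}{2\Lambda}.$$
Write $W_0=\lambda^2I+B_\lambda$, so that $\mathbb EB_\lambda=(1+2j)B^2$. By (14), the term with $\Pi_{\tau,\lambda}$ is $\langle W_0^{1/2}\Pi_{\tau,\lambda}JQ_\tau,E_\lambda Q_\tau\rangle$, which is at most
$$\frac\lambda2\|\Pi_{\tau,\lambda}JQ_\tau\|_F^2+\frac1{2\lambda}\|B_\lambda^{1/2}\Pi_{\tau,\lambda}JQ_\tau\|_F^2+\frac\lambda2\|E_\lambda Q_\tau\|_F^2.$$
We sum these three parts over $\tau$ and $\lambda$.

- The first contributes at most $X/2$ for $\lambda=\tau$, and at most $\operatorname{tr}(JBJ)$ for $\lambda>\tau$.
- In the second, fix $\lambda$. The projection $\Pi_{\tau,\lambda}$ takes at most two values $\Pi$, both independent of the pools and satisfying $B^2\Pi\preceq\lambda B$. The sum over $\tau$ is at most $\frac1{2\lambda}\sum_\Pi\|B_\lambda^{1/2}\Pi J_0\|_F^2$. Its mean is at most $(1+2j)\operatorname{tr}(J_0BJ_0)$.
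- The third contributes at most $\sum_\lambda\lambda\kappa_\lambda$.

The grid has $O(L)$ points. Rearranging gives $\mathbb EX\le\|AJ_0\|_F^2/\Lambda+\tilde O(\Xi)$, and adding the other parts of the trace proves the lemma. ∎

**Proof of Lemma 4.3.** Let $v_s=\mathbb E\,\sigma^2_{s,p_s}(x_s)=\mathbb E\,\sigma^2_{s,p^*}(x^*)$. We claim that
$$Tv_{T+1}\lesssim\tilde\gamma_T+K\psi_T.\tag{15}$$
This is immediate if $uK>T$ or $v_{T+1}\le\sigma^{-2}/T$, so assume neither.

Given $H_s$, the arm $x_s$ is independent of $(p^*,x^*)$. The variance update therefore gives
$$v_s-v_{s+1}=\mathbb E\frac{k_{s,p^*}(x^*,x_s)^2}{1+\sigma^2_{s,p^*}(x_s)}\ge\frac{\mathbb E\sum_p\|AJ_0\|_F^2}{(1+\sigma^{-2})T^2},$$
where $A$ and $J_0$ depend on $s$ and $p$.

On $\mathcal E$, apply Lemma B.4 with $q=p^*$ and sum over $p\in\mathcal A_s$. The omitted priors and the event $\mathcal E^c$ contribute $O(N^{-9})$ to $v_s$, since $\mathbb P(p_s\notin\mathcal A_s)=\mathbb P(p^*\notin\mathcal A_s)$. By the choice of $\Lambda$,
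$$v_s\le\frac T{2L}(v_s-v_{s+1})+g_s,\qquad 0\le g_s\lesssim N^{-9}+\frac1T\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{p\in\mathcal A_s}\Xi\Big].\tag{16}$$

We bound the contributions of the four terms of $\Xi$ to $\sum_{s\le T}g_s$.

- The first is $\lesssim\mathbb E\sum_s\sigma^2_{s,p^*}(x_s)\lesssim\tilde\gamma_T$, by (1).
- The second is $\lesssim Ku$, by Lemma B.3 and (3).
- The third is $\lesssim Ku$, by Lemma B.2(c).
- The fourth is $\lesssim\tilde\gamma_T+Ku$, since $\mathbb EP_s=P_1$, $\lambda_0\le1/K+1/u$ and $\hat\gamma_T\le u^2$.

Now divide (16) by $v_s$ and sum over $s\le T$. The sequence $v_s$ is nonincreasing, and $\sum_s(1-v_{s+1}/v_s)\le\log(v_1/v_{T+1})\le L$. Hence $T\le T/2+\sum_sg_s/v_{T+1}$, which proves (15).

Both $\tilde\gamma_T$ and $\psi_T$ are nondecreasing in $T$. Applying (15) at every smaller horizon and summing the harmonic series proves the lemma. ∎

**Proof of Theorem 4.4.** By probability matching,
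$$\mathrm{BR}(T)=\sum_{t\le T}\mathbb E\big[f(x^*)-\mu_{t,p^*}(x^*)\big]+\sum_{t\le T}\mathbb E\big[\mu_{t,p_t}(x_t)-\mu_{t,p^*}(x_t)\big].$$
By Jensen's inequality and probability matching, each of the four variables has second moment at most $\mathbb E\max_xf(x)^2\lesssim1$. The event $\mathcal E\cap\{p_t\in\mathcal A_t\}$ fails with probability $O(N^{-9})$. By Cauchy–Schwarz, these failures contribute $\tilde O(1)$ in total.

On these events, Lemma B.2(a) bounds the first sum by $\tilde O\big(\sqrt{T\sum_tv_t}\big)$. Lemma B.2(c) gives $\sum_t\mathbf 1\{p_t\in\mathcal A_t\}D_{t,p_t}(x_t)\lesssim K$ on $\mathcal E$, so the second sum is $\lesssim\sqrt{TK}$. Bounding $\sum_tv_t$ by Lemma 4.3, or by the bound of SH quoted before it, completes the proof. ∎

### B.4 Auxiliary lemmas

We keep the normalization of Appendix B.3.

**Lemma B.5.** *If $\nu\ge0$ has mass at most an integer $n$, then $\log\det\big(I+\sum_x\nu(x)\phi_p(x)\phi_p(x)^\top\big)=O(\gamma_{n,p})$.*

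*Proof.* Choose $n$ arms $\mathcal G$ greedily by largest posterior variance. Adding $V_p(\mathcal G)$ inside the determinant and using concavity bounds the left side by
$$\log\det(I+V_p(\mathcal G))+n\max_x\sigma^2_{n+1,p}(x).$$
By the greedy rule, the second term is at most the sum in (1). ∎

**Lemma B.6** (Matrix Chernoff; Tropp, 2012, Theorem 1.1). *Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i=I$. Then $\mathbb P\big(\lambda_{\min}(\sum_iX_i)\le1/2\big)\le ke^{-1/(8b)}$.*

**Lemma B.7.** *Define* $\operatorname{cost}$ *by (13) for a fixed finite dictionary $\mathcal V$.*

*(a) If each $v_i$ is a multiple of a dictionary vector, then $\operatorname{cost}(\sum_iv_i)\le2\sum_i\min\{1,\|v_i\|\}$.*

*(b) Let $M=\sum_rv_r\epsilon_r$ be a finite sum, where each $\epsilon_r$ is standard normal given $v_r$ and the past. Suppose that $C=\sum_rv_rv_r^\top\preceq I$. Then, for every event $\mathcal F$,*
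$$\mathbb E[\mathbf 1_{\mathcal F}\operatorname{tr}C]\le4e+4(1+\log|\mathcal V|)\,\mathbb E[\mathbf 1_{\mathcal F}\operatorname{cost}(M)].$$

*Proof.* (a) Keep each $v_i$ independently with probability $\pi_i=\min\{1,\|v_i\|\}$, and rescale it by $1/\pi_i$. The expected number kept and the mean squared error are each at most $\sum_i\pi_i$.

(b) Let $M'=M+(I-C)^{1/2}g$, where $g$ is an independent standard normal vector. For every $w$,
$$\mathbb E\,e^{w^\top M'-\|w\|^2/2}=\mathbb E\,e^{w^\top M-w^\top Cw/2}=1,$$
so $M'$ is standard normal.

Fix $F\subseteq\mathcal V$. Let $\Pi$ project onto $(\operatorname{span}F)^\perp$, and let $k$ be its rank. Integrating out $g$ gives
$$2^{-k/2}=\mathbb E\,e^{-\|\Pi M'\|^2/2}\ge2^{-k/2}\,\mathbb E\Big[\det(I-\Pi C\Pi/2)^{-1/2}e^{-\|\Pi M\|^2/2}\Big].$$
The determinant factor is at least $e^{\operatorname{tr}(\Pi C\Pi)/4}\ge e^{(\operatorname{tr}C-|F|)/4}$.

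Now sum over $F$ with weights $|\mathcal V|^{-|F|}$, whose total is at most $e$. Keeping only the minimizer in (13) gives
$$\mathbb E\exp\big(\tfrac14\operatorname{tr}C-(1+\log|\mathcal V|)\operatorname{cost}(M)\big)\le e.$$
The claim follows from $y\mathbf 1_{\mathcal F}\le e^y$. ∎
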